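\documentclass[a4paper,twocolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{A short proof of the depth bound for single-shot quantum classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum classifier is single-shot if one run almost always returns the label that a majority vote over many runs would select. Recio-Armengol, Eisert and Meyer showed that this requires a deep embedding circuit whenever the classes lie close together. Their argument passes through multi-hypothesis testing, the Holevo-Helstrom theorem and continuity in diamond norm. In this work, we derive their bound directly, for any number of classes, for arbitrary priors and with the same constants. One commutator estimate shows that nearby classes are often confused. A minimal covering of the classes by pairs then makes these confusions disjoint events, so that their probabilities add. The argument carries over to noisy circuits. It also closes a gap in the original reduction to two classes, and we correct a prefactor in the printed definition of the class distance.
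\end{abstract}

\maketitle

Every prediction of a quantum learning model ends with a measurement, and is therefore random. The usual remedy is to repeat the computation and take a vote, which multiplies the cost of using the model. It is thus natural to ask what resources a model needs if one run is to be enough.

Recio-Armengol, Eisert and Meyer~\cite{REM} made this question precise by introducing \emph{single-shot} classifiers. Their main quantitative result, Theorem~9 of Ref.~\cite{REM}, bounds the single-shot error from below in terms of the number of circuit layers and the average distances between the classes. Its proof has five stages. The classifier is compared with an optimal multi-hypothesis test, this test is reduced to binary ones, and these are evaluated by the Holevo-Helstrom theorem. The resulting weighted trace norms are then bounded by distances between individual embedded states, which are in turn controlled through the diamond norm.

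In this work, we give a self-contained proof that only follows the output probabilities of the given classifier. It needs no optimal measurement and no distance between states or channels. We prove the theorem with the class distance that Ref.~\cite{REM} describes in words and uses in its proof. The formula displayed there for this distance has an additional prefactor. It equals one for two classes, and we show that it would make the theorem false for three.

The ingredients have clear precedents. Lipschitz bounds for the outputs of quantum models were derived by Berberich \emph{et al.}~\cite{Berberich}, and the commutator calculation we use is standard, see e.g.\ Ref.~\cite{Su}. Our estimate for one pair of classes is a two-point argument in the style of Le Cam. For related bounds on classical Lipschitz classifiers, see Refs.~\cite{Cranko,Giordano}. Qiu~\cite{Qiu} bounded the multi-hypothesis error by pairwise errors, and the binary tests implicit below also occur in the proof of that bound by Audenaert and Mosonyi~\cite{AM}. Closest to our treatment of many classes is the spanning-tree bound of Weiner~\cite[Corollary~2.4]{Weiner}, a version of Hunter's inequality~\cite{Hunter} that is stated for equal weights and proved by inductively gluing discrimination problems. Our sum over pairs is in essence its special case for unions of stars, with priors included. What we add is that this case suffices for the depth bound and can be read off from disjoint events, without gluing or induction.

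We fix the setting in \cref{sec:classifiers}. \cref{sec:limits} contains the complete proof, followed by its extension to noisy circuits and its relation to hypothesis testing. We conclude in \cref{sec:conclusion} and discuss the prefactor in \cref{app:prefactor}.

\section{Quantum classifiers}\label{sec:classifiers}

We use the model of Ref.~\cite{REM}. A datapoint $\xx \in \bbR^d$ is embedded into a state $\rho(\xx)$ by a circuit of $L$ layers. For each coordinate $x_k$, every layer contains one \emph{encoding gate} $e^{-\ii x_k G}$. The Hermitian generator $G$ may differ from gate to gate and satisfies
\begin{align}
    \lambda_{\max}(G) - \lambda_{\min}(G) \leq \Delta.
\end{align}
The initial state and all other operations, including the trained gates, are independent of $\xx$. These operations may be arbitrary quantum channels.

One run of the classifier measures a POVM $\{\Pi_i\}$ and returns a random label $\hat f(\xx)$, which equals $i$ with probability
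\begin{align}
    q_i(\xx) \coloneqq \Tr[\Pi_i \rho(\xx)].
\end{align}
The \emph{majority label} is $f(\xx) \coloneqq \operatorname{argmax}_i q_i(\xx)$, with ties broken by a fixed rule. When $\xx$ is drawn from the data distribution $p$, we abbreviate the random variables $f(\xx)$ and $\hat f(\xx)$ to $f$ and $\hat f$.

\begin{definition}[Single-shot classifier~\cite{REM}]
The classifier is $\delta$-single-shot if $\bbP[\hat f \neq f] \leq \delta$.
\end{definition}

The \emph{classes} $1, \dots, r$, where $r \geq 2$, are the labels with $p_i \coloneqq \bbP[f = i] > 0$. Let $\xx^{(1)}, \dots, \xx^{(r)}$ be independent datapoints, with $\xx^{(i)}$ drawn from $p$ conditioned on $f = i$. The average distance between two classes is
\begin{align}\label{eq:distance}
    d_{ij} \coloneqq \bbE \lVert \xx^{(i)} - \xx^{(j)} \rVert_1 .
\end{align}

\section{Limits of single-shot classification}\label{sec:limits}

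\subsection*{Noiseless quantum circuits}

All we need to know about the circuit is that its output probabilities cannot change quickly.

\begin{lemma}[Continuity of the output probabilities]\label{lem:continuity}
For every label $i$ and all $\xx, \xx' \in \bbR^d$,
\begin{align}
    |q_i(\xx) - q_i(\xx')| \leq \frac{L\Delta}{2} \lVert \xx - \xx' \rVert_1 .
\end{align}
\end{lemma}
\begin{proof}
Give every encoding gate its own angle, and vary a single angle $\alpha$, with generator $G$. The probability of the outcome $i$ is $\Tr[E \tau_\alpha]$, where $\tau_\alpha = e^{-\ii\alpha G} \tau_0 e^{\ii\alpha G}$ is the state leaving the gate and $0 \leq E \leq \bbI$ is $\Pi_i$ propagated backwards through the rest of the circuit. If $c$ is the midpoint of the spectrum of $G$, then
\begin{align}\label{eq:commutator}
\begin{split}
    \big|\partial_\alpha \Tr[E\tau_\alpha]\big|
    &= \big|\Tr\big[\tau_\alpha [G,E]\big]\big| \\
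    &\leq \big\lVert [G - c\bbI, E - \tfrac12 \bbI] \big\rVert_\infty \leq \frac{\Delta}{2},
\end{split}
\end{align}
because the two shifted operators have norms at most $\Delta/2$ and $1/2$. Now pass from $\xx$ to $\xx'$ one gate at a time. The angles move by $L \lVert \xx - \xx' \rVert_1$ in total.
\end{proof}

\begin{theorem}[Lower bound on the single-shot error; Theorem 9 of Ref.~\cite{REM}]\label{thm:main}
Every $\delta$-single-shot classifier satisfies
\begin{align}\label{eq:main}
    \delta \geq b \coloneqq \min_{1 \leq i \leq r} \, \max_{j \neq i} \, b_{ij},
\end{align}
where
\begin{align}
    b_{ij} \coloneqq \frac{\min(p_i,p_j)}{p_i + p_j} \left( 1 - \frac{L \Delta d_{ij}}{2} \right).
\end{align}
\end{theorem}
\begin{proof}
We may assume that $b > 0$. For classes $i \neq j$, consider the event
\begin{align}
    B_{ij} \coloneqq \{ f = i, \, \hat f \neq i \} \cup \{ f = j, \, \hat f = i \},
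\end{align}
on which $\hat f \neq f$. By $0 \leq q_i \leq 1$ and Lemma~\ref{lem:continuity},
\begin{align}\label{eq:pair}
\begin{split}
    \bbP[B_{ij}] &= \bbE\big[ p_i (1 - q_i(\xx^{(i)})) + p_j q_i(\xx^{(j)}) \big] \\
    &\geq \min(p_i,p_j) \, \bbE\big[ 1 - q_i(\xx^{(i)}) + q_i(\xx^{(j)}) \big] \\
    &\geq (p_i + p_j) \, b_{ij}.
\end{split}
\end{align}

By the definition of $b$, the pairs $\{i,j\}$ with $b_{ij} = b_{ji} \geq b$ cover all classes. Let $\calC$ be a minimal subfamily that still covers them. Each pair in $\calC$ has a member that lies in no other pair of $\calC$, since otherwise the pair could be dropped. Write the pair as $(i,j)$ with such a member first.

The events $B_{ij}$ with $(i,j) \in \calC$ are disjoint. Indeed, two distinct pairs $(i,j)$ and $(i',j')$ can only share their second member. On $B_{ij} \cap B_{i'j'}$ we would thus have $f = j = j'$, and then $i = \hat f = i'$, a contradiction. Hence
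\begin{align}\label{eq:sum}
    \delta \geq \sum_{(i,j) \in \calC} \bbP[B_{ij}] \geq b \sum_{(i,j) \in \calC} (p_i + p_j) \geq b,
\end{align}
where the last step holds because $\calC$ covers all classes.
\end{proof}

This completes the proof of the main result. For equally likely classes, rearranging \cref{eq:main} gives the depth requirement of Ref.~\cite{REM},
\begin{align}
    L \geq \frac{2(1 - 2\delta)}{\Delta \max_i \min_{j \neq i} d_{ij}} .
\end{align}

We note that \cref{eq:pair} does not use the independence of $\xx^{(i)}$ and $\xx^{(j)}$. Optimizing over their couplings replaces $d_{ij}$ by the Wasserstein distance between the two class distributions with cost $\lVert \cdot \rVert_1$, which is never larger. Nor did we use that $f$ is the majority label. Taking the true label instead bounds the probability that a single run misclassifies its input.

\subsection*{Noisy circuits}

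Theorem~\ref{thm:main} already applies when data-independent noise acts between the gates. For depolarizing noise, Ref.~\cite{REM} obtains a stronger bound, which also follows from \cref{eq:commutator}.

In that setting, the circuit acts on $n$ qubits. Each layer consists of one step containing its encoding gates and $\ell$ further unitary steps. After every step, each qubit passes through the channel $\calD_\eta[\rho] = \eta\rho + (1-\eta)\bbI/2$, where $0 < \eta < 1$. Let $\omega = \bbI/2^n$. As in Ref.~\cite{REM}, we use the known contraction of the relative entropy (see Ref.~\cite{SFGP}),
\begin{align}\label{eq:contraction}
    D(\calD_\eta^{\otimes n}[\rho] \,\|\, \omega) \leq \eta^2 D(\rho \,\|\, \omega),
\end{align}
and Pinsker's inequality $\lVert \rho - \omega \rVert_1^2 \leq 2 D(\rho \,\|\, \omega)$. Both hold for all $n$-qubit states $\rho$.

\begin{corollary}[Depolarizing noise]
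In this setting, Lemma~\ref{lem:continuity} and Theorem~\ref{thm:main} hold with $L$ replaced by
\begin{align}
    L_{\mathrm{eff}} \coloneqq \sum_{k=0}^{L-1} \min\big\{ 1, \sqrt{2n} \, \eta^{k(\ell+1)} \big\}.
\end{align}
\end{corollary}
\begin{proof}
The relative entropy to $\omega$ is initially at most $n$ and is preserved by unitaries. At a gate preceded by $k$ complete layers, the two inequalities above therefore give $\lVert \tau_\alpha - \omega \rVert_1 \leq \sqrt{2n}\,\eta^{k(\ell+1)}$, whatever the angles are. Commutators are traceless, so we may replace $\tau_\alpha$ by $\tau_\alpha - \omega$ in $\Tr[\tau_\alpha [G,E]]$. This multiplies the bound in \cref{eq:commutator} by $\lVert \tau_\alpha - \omega \rVert_1$. Using the better of the two bounds at each gate proves the lemma with $L_{\mathrm{eff}}$, and the theorem follows as before.
\end{proof}

For every integer $0 \leq L_0 \leq L$, summing the geometric series gives
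\begin{align}
    L_{\mathrm{eff}} \leq L_0 + \sqrt{2n} \, \frac{\eta^{L_0(\ell+1)} - \eta^{L(\ell+1)}}{1 - \eta^{\ell+1}},
\end{align}
which is the replacement for $L$ found in Ref.~\cite{REM}.

\subsection*{Relation to hypothesis testing}

Although we did not need them, the hypothesis-testing bounds behind the original proof are easily recovered. With $\rho_i \coloneqq \bbE[\rho(\xx^{(i)})]$, we have
\begin{align}
    \delta \geq \bbP[\hat f \neq f] = 1 - \sum_{i=1}^r p_i \Tr[\Pi_i \rho_i].
\end{align}
Thus $\delta$ is at least the minimum $P_e^*$ of the right-hand side over all POVMs, which is Theorem~6 of Ref.~\cite{REM}.

Next, let $e_{ij} = e_{ji}$ be the optimal error for distinguishing $\rho_i$ from $\rho_j$ with priors in the ratio $p_i : p_j$. The test $\{\Pi_i, \bbI - \Pi_i\}$ has error $\bbP[B_{ij}]/(p_i + p_j)$ for this task, so $\bbP[B_{ij}] \geq (p_i + p_j) e_{ij}$. The covering argument applies to any ensemble and any POVM, and yields
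\begin{align}\label{eq:reduction}
    P_e^* \geq \min_i \max_{j \neq i} e_{ij}.
\end{align}

This is the part of Lemma~1 of Ref.~\cite{REM} on which the depth bound rests. The proof given there lets a third party announce the pair $\{i, j(i)\}$, where $i$ is the true index and $j(i)$ its hardest competitor, and takes the conditional priors to be in the ratio $p_i : p_{j(i)}$. If $j(j(i)) \neq i$, however, this pair is announced only when the true index is $i$, and so it reveals the answer. The covering argument establishes \cref{eq:reduction} without this step.

\section{Conclusion}\label{sec:conclusion}

We have derived the depth bound for single-shot classifiers from two elementary facts. An encoding gate changes an output probability at rate at most $\Delta/2$, and the pairs of a minimal cover give rise to disjoint errors. Only the first fact involves quantum mechanics. Theorem~\ref{thm:main} therefore holds for every probabilistic classifier with Lipschitz output probabilities, with the Lipschitz constant in place of $L\Delta/2$. To treat another encoding or noise model, it is enough to estimate this one constant.

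\appendix

\section{Normalization of the class distance}\label{app:prefactor}

Theorem~9 of Ref.~\cite{REM} describes its distance $d_{\mathrm{avg}}^{ij}$ as the conditional expectation in \cref{eq:distance}. The same quantity arises in Appendix~C of that work, where the two class-conditional distributions are integrated against $\lVert \xx - \xx' \rVert_1$. The formula displayed in the theorem, however, evaluates to $(p_i + p_j) d_{ij}$. The two expressions agree for $r = 2$. The following example shows that the bound fails for $r = 3$ if the prefactor is kept.

Let the data take the values $(0,0)$, $(\pi,0)$ and $(0,\pi)$ with probabilities $p_1 = 1/5$ and $p_2 = p_3 = 2/5$. Embed them as
\begin{align}
    \big( e^{-\ii x_1 X/2} \otimes e^{-\ii x_2 X/2} \big) \ket{00},
\end{align}
where $X$ is the Pauli operator, so that $L = \Delta = 1$. Up to phases, the three states are $\ket{00}$, $\ket{10}$ and $\ket{01}$. A measurement in the computational basis assigns them the labels $1$, $2$ and $3$ with certainty, and so the classifier is single-shot with $\delta = 0$.

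Every class belongs to one of the pairs $\{1,2\}$ and $\{1,3\}$. Both have $d_{ij} = \pi$ and $p_i + p_j = 3/5$. With the prefactor, the bound would therefore imply
\begin{align}
    0 = \delta \geq \frac13 \left( 1 - \frac{3\pi}{10} \right) > 0.
\end{align}
The prefactor must thus be omitted, as it is in Theorem~\ref{thm:main}.

\end{document}
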